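# Sharp Distribution-Free Entropy Numbers of Monotone Linear Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the $L_r$ entropy of the functions $x\mapsto F(b\cdot x)$, where $b\in\mathbb R^k$ and $F$ is nondecreasing with values in $[0,1]$. For every atomless distribution of $x$ and every radius $\delta\le 1/2$, the entropy equals that of the monotone functions on the unit interval plus a nonnegative remainder at most logarithmic in $1/\delta$. This holds with or without bracketing, and the upper bound holds for all distributions. For $k\ge2$ and $\delta$ below an absolute constant, the largest possible remainder has exact order $kr\log(1/\delta)$ for balls and $k\log k+kr\log(1/\delta)$ for brackets. In the same range, the uniform entropy over $n$-point distributions is determined up to absolute constants in all of $n,k,r,\delta$.

JEL Classification: C14

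Keywords: Uniform Entropy; Entropy with Bracketing; Monotone Single Index Model; Rank Transformation

## 1 Introduction

Entropy numbers govern the consistency and the rate of convergence of M-estimators [*e.g.* van de Geer (1993), van der Vaart and Wellner (1996)]. This paper concerns the class $\Theta$ of nondecreasing $[0,1]$-valued functions of a linear index in $k$ covariates, which underlies many microeconometric models [*e.g.* Cosslett (1983), Han (1987), Sherman (1993)].

Tanaka (2018) proved two bounds for $\Theta$. The entropy under $n$-point distributions is at most
$$\lfloor1/\delta\rfloor\log(n+\lfloor1/\delta\rfloor)+2k\log n.$$
The entropy with bracketing is $O(1/\delta)$ if the normalized coefficients are bounded, one covariate has a bounded conditional density, and the others have $r$ moments. Balabdaoui, Durot and Jankowski (2019) and Balabdaoui, Henzi and Looser (2024) obtain $O(1/\delta)$ in $L_2$ for bounded covariates under density bounds. Without such assumptions, the theory of VC-major classes gives a uniform entropy of order $1/\delta$ up to logarithmic factors [Giné and Koltchinskii (2006); see also Baraud (2016)].

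We remove all assumptions on the covariates and coefficients, identify the leading term, and find the order of the next one. Let $h(\delta)$ and $h_{[]}(\delta)$ be the entropies, without and with bracketing, of the nondecreasing $[0,1]$-valued functions in $L_r[0,1]$. Both have order $r/\delta$ for small $\delta$. For $k\ge2$, $1\le r<\infty$ and $\delta$ below an absolute constant, Theorems 3.1 and 3.3 show that
$$
\begin{aligned}
\sup_P\mathcal H(\delta,\Theta,P)-h(\delta)&\asymp kr\log(1/\delta),\\
\sup_P\mathcal H_{[]}(\delta,\Theta,P)-h_{[]}(\delta)&\asymp k\log k+kr\log(1/\delta),
\end{aligned}\tag{1.1}
$$
with absolute implied constants. For every atomless $P$, the entropies of $\Theta$ are also at least $h$ and $h_{[]}$. For fixed $k$, the unknown index therefore leaves even the leading constant unchanged. Theorem 3.2 replaces Tanaka's $n$-point bound by its exact order.

The earlier bracketing proofs combine a Euclidean net for $b$ with brackets for $F$, and need a density to control the effect of moving $b$. We keep the two stages, but call two coefficients close when they order a random pair of observations alike, as in the rank correlation of Han (1987). The link is then approximated on the scale of ranks. The half-space tools come from Haussler (1995), Clarkson (1988) and Braverman et al. (2019); Dutta, Ghosh and Moran (2022) discuss their relation to bracketing. We claim no novelty for the auxiliary estimates on half-spaces.

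Section 2 fixes notation and collects three lemmas. The theorems are proved in Section 3 and applied to regression in Section 4. Section 5 closes with what remains open.

## 2 Definitions

Let $\mathcal F$ be the set of nondecreasing functions $F:\mathbb R\to[0,1]$. Write $F\circ b(x)=F(b\cdot x)$ and
$$\Theta=\{F\circ b:F\in\mathcal F,\ b\in\mathbb R^k\}.$$
Throughout, $1\le r<\infty$, $P$ is a Borel probability measure on $\mathbb R^k$, $\|\cdot\|_{P,r}$ is the $L_r(P)$ seminorm, and $\lambda$ is Lebesgue measure on $[0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

**Definition 2.1** The entropy $\mathcal H(\delta,\mathcal G,P)$ is the logarithm of the least number of open $L_r(P)$ balls of radius $\delta$, with arbitrary centers, that cover $\mathcal G$. The $n$-uniform entropy $\mathcal H_{n,r}(\delta,\mathcal G)$ is its supremum over all $P$ supported on at most $n$ points.

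**Definition 2.2** A $\delta$-bracket is a set $\{g:\ell\le g\le u\text{ everywhere}\}$, where $\ell,u$ are Borel and $\|u-\ell\|_{P,r}<\delta$. The entropy with bracketing $\mathcal H_{[]}(\delta,\mathcal G,P)$ is the logarithm of the least number of $\delta$-brackets that cover $\mathcal G$.

Put $h(\delta)=\mathcal H(\delta,\mathcal F,\lambda)$ and $h_{[]}(\delta)=\mathcal H_{[]}(\delta,\mathcal F,\lambda)$, with functions restricted to $[0,1]$. A statement about $\mathcal H_*$ and $h_*$ is asserted for both kinds of entropy. Note that $\mathcal H\le\mathcal H_{[]}$. Two functions at distance at least $2\delta$ share neither a ball of radius $\delta$ nor a $\delta$-bracket.

We use the classical count of faces of a hyperplane arrangement. The number of sign vectors in $\{-,0,+\}^M$ taken by $M$ linear forms in $D$ variables is at most
$$\sum_{j\le D}2^j\binom Mj\le(2M+1)^D,\quad\text{and at most }(2eM/D)^D\text{ if }D\le M.\tag{2.1}$$

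The first lemma is the Gilbert–Varshamov argument.

**Lemma 2.3** Let $P$ give mass $1/J$ to each of $J$ disjoint blocks, and let $\theta_\omega$, $\omega\in\{1,\dots,q\}^J$, be functions. Suppose that $\omega_j\ne\omega'_j$ implies $|\theta_\omega-\theta_{\omega'}|\ge\gamma$ on a fraction at least $\pi$ of block $j$. If $\gamma\pi^{1/r}\ge16\delta$, then at least $q^{J/4}$ of these functions are at mutual distance at least $2\delta$.

(Proof) Assume $q\ge2$. A Hamming ball of radius $J/8$ contains at most $2^{0.55J}q^{J/8}\le q^{3J/4}$ words. Hence there are at least $q^{J/4}$ words, any two of which differ in at least $J/8$ places. The corresponding distances are at least $\gamma(\pi/8)^{1/r}\ge2\delta$. ■

The order $1/\delta$ in the next lemma is well known [van der Vaart and Wellner (1996), Theorem 2.7.5]. To track $r$, we use the adaptive partition of Birman and Solomjak (1967).

**Lemma 2.4** (a) $h_{[]}(\delta)\le Cr/\delta$ for all $\delta>0$, and $h(\delta)\ge cr/\delta$ for $\delta\le1/32$.

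(b) For every $\delta>0$ and integer $m\ge\max\{2,4/\delta\}$,
$$h_*\Big(\big(1-\tfrac1{2m}\big)^{1/r}\delta\Big)\le h_*(\delta)+2\log m.$$

(Proof) (a) For the upper bound, assume $\delta\le1$ and let $m=\lceil8/\delta\rceil$. Given $G\in\mathcal F$, let $\Delta(I)$ be its increment over an interval $I$. Starting from $[0,1]$, bisect $I$ whenever $|I|\Delta(I)^r>m^{-r-1}$.

The increments at depth $j$ sum to at most one, so at most $\min\{2^j,m(m/2^j)^{1/r}\}$ intervals are bisected at that depth. The total number of bisections is at most
$$2m+\frac m{1-2^{-1/r}}\le4rm.$$
Record the resulting binary tree and the nondecreasing sequence of values $\lfloor mG(t)\rfloor$ at the endpoints of its leaves. There are at most $e^{Crm}$ records. Each determines a bracket of width at most $\Delta(I)+2/m$ on each leaf $I$. There are at most $5rm$ leaves, so this bracket has norm at most $(5r)^{1/r}/m+2/m\le7/m<\delta$.

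For the lower bound, cut $[0,1]$ into $J=\lfloor1/(32\delta)\rfloor$ equal blocks, and each block into $p$ equal cells, where $1\le p\le2^r$. For $\omega\in\{1,\dots,p+1\}^J$, let $G_\omega$ equal $(j-1)/J$ on the first $\omega_j-1$ cells of block $j$, and $j/J$ on its other cells. Lemma 2.3, with $\gamma=1/J$ and $\pi=1/p$, gives entropy at least
$$(J/4)\log(p+1).\tag{2.2}$$
Take $p=\lfloor2^r\rfloor$.

(b) On one of the intervals $[(i-1)/m,i/m)$, the increment of $G$ is at most $1/m$. There $G$ takes values in $[j/m,(j+2)/m]$ for some $0\le j<m$. Record $(i,j)$ and use this constant bracket, or its lower end as a center.

Delete the interval, join the remaining pieces, stretch them to $[0,1]$, and use an optimal cover at radius $\delta$. The $r$-th power of the resulting width or error is less than
$$(1-1/m)\delta^r+(2/m)^r/m\le\big(1-\tfrac1{2m}\big)\delta^r.\qquad■$$

Part (b) of the last lemma of this section is a cutting of a hyperplane arrangement. Its proof follows the sampling and triangulation method of Clarkson (1988) and Braverman et al. (2019), allowing for general measures and for ties.

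**Lemma 2.5** Let $Q$ be a symmetric probability measure on $\mathbb R^k$ and let $0<\varepsilon<1$.

(a) There are at most $(C/\varepsilon)^k$ vectors $a$ such that every $b\in\mathbb R^k$ satisfies $Q\{v:\operatorname{sgn}a\cdot v\ne\operatorname{sgn}b\cdot v\}\le\varepsilon$ for one of them.

(b) The space $\mathbb R^k$ is covered by at most $(Ck/\varepsilon)^{Ck}$ cells $A$ with the following property. There is a Borel set $D_A$ with $Q(D_A)\le\varepsilon$ such that, for each $v\notin D_A$, the sign of $b\cdot v$ is the same for all $b\in A$.

(Proof) (a) The sets $\{v:b\cdot v>0\}$ have VC dimension $k$. By Haussler (1995), they have an $\varepsilon/2$-net in $L_1(Q)$, drawn from the class, of size at most $e(k+1)(4e/\varepsilon)^k$. By symmetry of $Q$, the probability that two signs differ is at most twice the $L_1(Q)$ distance between the corresponding sets.

(b) Consider the sets
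$$D(w_1,\dots,w_k)=\{v:\min_iw_i\cdot v<0<\max_iw_i\cdot v\}.$$
By (2.1), they have at most $(4M+1)^{k^2}$ traces on $2M$ points. By the $\varepsilon$-net theorem [Blumer et al. (1989)], a $Q$-sample of size $M\ge8/\varepsilon$ misses some such set of mass exceeding $\varepsilon$ with probability at most $2(4M+1)^{k^2}2^{-\varepsilon M/2}$. Hence some set $W$ of $M\le(Ck/\varepsilon)^3$ vectors meets every such set of mass exceeding $\varepsilon$. We may assume that $W$ contains the coordinate vectors.

A *face* is the set of all $b$ with a given sign vector $(\operatorname{sgn}b\cdot v)_{v\in W}$. Fix a point $w_E$ in each face $E$. Given $b\neq0$ in a face $E_1$, put
$$t_1=\min\Big\{\frac{b\cdot v}{w_{E_1}\cdot v}:v\in W,\ b\cdot v\ne0\Big\}>0.$$
The sign vector of $b-t_1w_{E_1}$ arises from that of $b$ by changing at least one nonzero entry to zero. Its face $E_2$ therefore has smaller dimension. Repeating this step reaches the origin and gives $b=\sum_{i\le j}t_iw_{E_i}$, with $j\le k$ and all $t_i>0$.

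Let $A$ be the set of all combinations of $w_{E_1},\dots,w_{E_j}$ with positive coefficients. Let $D_A=D(w_{E_1},\dots,w_{E_j})$, repeating arguments if $j<k$. No element of $W$ lies in $D_A$, so $Q(D_A)\le\varepsilon$. If $v\notin D_A$, the nonzero numbers among the $w_{E_i}\cdot v$ have one sign, so the sign at $v$ is constant on $A$. The origin forms a cell by itself.

It remains to count the chains $E_1,\dots,E_j$. A chain is determined by $E_1$ and the linear spans of its members. The span of $E_{i+1}$ is cut out of the span of $E_i$ by $\dim E_i-\dim E_{i+1}$ elements of $W$. The spans are thus encoded by a list of at most $k$ elements of $W$, with a mark at the end of each step. Together with (2.1), this gives at most $(2M+1)^{2k}$ cells. ■

## 3 Theorems

**Theorem 3.1** For every $k\ge1$, every $P$ and every $0<\delta\le1/2$,
$$\mathcal H(\delta,\Theta,P)\le h(\delta)+Ckr\log(1/\delta),\tag{3.1}$$
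$$\mathcal H_{[]}(\delta,\Theta,P)\le h_{[]}(\delta)+C\{k\log k+kr\log(1/\delta)\}.\tag{3.2}$$
If $P$ has no atoms, then also $\mathcal H_*(\delta,\Theta,P)\ge h_*(\delta)$.

(Proof) Let $Q$ be the law of $x-x'$, where $x,x'$ are independent with law $P$. Fix $0<\varepsilon<1$ and put $\eta=\sqrt\varepsilon$.

*Step 1: passing to ranks.* Define
$$R_b^-(x)=P\{x':b\cdot x'<b\cdot x\},\qquad R_b^+(x)=P\{x':b\cdot x'\le b\cdot x\}.$$
The randomized rank
$$V_a(x,w)=(1-w)R_a^-(x)+wR_a^+(x)$$
is uniform on $[0,1]$ under $P\otimes\lambda$ [*e.g.* Rüschendorf (2009)]. Put
$$\rho_{a,b}(x)=P\{x':\operatorname{sgn}a\cdot(x-x')\ne\operatorname{sgn}b\cdot(x-x')\}.$$
Then $|R_a^\pm-R_b^\pm|\le\rho_{a,b}$.

Given $\theta=F\circ b$, let $\Psi$ be the distribution function of $b\cdot x$. Define $G\in\mathcal F$ by $G(v)=F(\inf\{t:\Psi(t)\ge v\})$ for $0<v<1$, with $G=0$ on $(-\infty,0]$ and $G=1$ on $[1,\infty)$. For every $x$, we have $G(v)\le\theta(x)$ when $v<R_b^+(x)$, and $G(v)\ge\theta(x)$ when $v>R_b^-(x)$. Therefore, wherever $\rho_{a,b}<\eta$,
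$$G(V_a-\eta)\le G(R_a^+-\eta)\le\theta\le G(R_a^-+\eta)\le G(V_a+\eta).\tag{3.3}$$
We shall also use that every $G\in\mathcal F$ satisfies
$$\int_0^1|G(v\pm\eta)-G(v)|\,dv\le\eta.\tag{3.4}$$

*Step 2: balls.* Choose $a$ for $b$ by Lemma 2.5(a), so that $\int\rho_{a,b}\,dP\le\varepsilon$. Markov's inequality gives $P\{\rho_{a,b}\ge\eta\}\le\eta$. By (3.3) and (3.4),
$$E|\theta-G(V_a)|\le3\eta.$$
For a Borel function $S:[0,1]\to[0,1]$, let $\bar S_a(x)=\int_0^1S(V_a(x,w))\,dw$. The map $t\mapsto t^r$ is $r$-Lipschitz on $[0,1]$, so Jensen's inequality gives
$$\|\theta-\bar S_a\|_{P,r}^r\le E|\theta-S(V_a)|^r\le\|G-S\|_{\lambda,r}^r+3r\eta.\tag{3.5}$$
Let $S$ run over the centers of an optimal $\delta_1$-cover of $\mathcal F$, truncated to $[0,1]$. The functions $\bar S_a$ then cover $\Theta$ at radius $(\delta_1^r+3r\eta)^{1/r}$.

*Step 3: brackets.* Take the cells of Lemma 2.5(b) and fix a point $a$ in each cell $A$. Put $\rho_A(x)=P\{x':x-x'\in D_A\}$. Then $\rho_{a,b}\le\rho_A$ for all $b\in A$, and $P\{\rho_A\ge\eta\}\le\eta$.

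Take an optimal family of $\delta_1$-brackets for $\mathcal F$ on $[0,1]$. Replace each by the pointwise infimum $L$ and supremum $U$ of the members of $\mathcal F$ that it covers. Then $L,U\in\mathcal F$ and $\|U-L\|_{\lambda,r}<\delta_1$. Define
$$
(\ell,u)=\begin{cases}\big(L(R_a^+-\eta),\ U(R_a^-+\eta)\big)&\text{where }\rho_A<\eta,\\(0,1)&\text{elsewhere.}\end{cases}
$$
This pair depends only on $A$ and $(L,U)$. By (3.3), $\ell\le\theta\le u$ everywhere if $b\in A$ and $L\le G\le U$.

Discard the pairs that enclose no member of $\Theta$. For the others, $0\le u-\ell\le U(V_a+\eta)-L(V_a-\eta)$ wherever $\rho_A<\eta$. Hence (3.4) gives
$$\|u-\ell\|_{P,r}^r\le\eta+\int_0^1\{U(v+\eta)-L(v-\eta)\}^r\,dv<\delta_1^r+3r\eta.$$

*Step 4: counting.* Choose
$$m=\lceil4/\delta\rceil,\qquad\delta_1^r=\big(1-\tfrac1{2m}\big)\delta^r,\qquad\eta=\frac{\delta^r}{6rm}.$$
Then $\delta_1^r+3r\eta=\delta^r$ and $\log(1/\varepsilon)\le Cr\log(1/\delta)$. Lemma 2.4(b) gives $h_*(\delta_1)\le h_*(\delta)+2\log m$. Adding the logarithms of the counts in Lemma 2.5 proves (3.1) and (3.2).

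*Step 5: the lower bound.* Suppose that $b\cdot x$ has a continuous distribution function $\Psi$. Then for every $\mathcal G\subseteq\mathcal F$,
$$\mathcal H_*\big(\delta,\{(G\circ\Psi)\circ b:G\in\mathcal G\},P\big)\ge\mathcal H_*(\delta,\mathcal G,\lambda).\tag{3.6}$$
Indeed, $\Psi(b\cdot x)$ is uniform. For balls, replace each center by its conditional expectation given this variable. For brackets, take the infimum and supremum of the functions $G$ that each bracket captures.

If $P$ has no atoms, then $Q\{0\}=0$. By Fubini's theorem, $Q\{v:b\cdot v=0\}=0$ for $b=(1,\beta)$ and almost every $\beta\in[-1,1]^{k-1}$. For such $b$ the law of $b\cdot x$ is continuous, and (3.6) applies with $\mathcal G=\mathcal F$. ■

In particular, for all atomless $P$ and $\delta\le1/32$,
$$1\le\frac{\mathcal H_*(\delta,\Theta,P)}{h_*(\delta)}\le1+Ck\delta\log(k/\delta).$$

**Theorem 3.2** Let $k\ge2$, $n\ge1$ and $0<\delta\le1/32$. Put $m=\lceil1/\delta\rceil$ and $d=\min\{k,n\}$. Then
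$$\mathcal H_{n,r}(\delta,\Theta)\asymp\min\Big\{rm,\ \log\binom{n+m}n\Big\}+d\min\Big\{r\log m,\ \log\frac{mn}d\Big\}.\tag{3.7}$$

(Proof) Denote the two terms on the right by $T_1$ and $T_2$.

*Upper bound.* Let $P$ be supported on $x^1,\dots,x^n$. These points span at most $d$ dimensions, so we may replace $k$ by $d$. For a fixed $a$,
$$\mathcal H(\delta/2,\mathcal F\circ a,P)\le CT_1.\tag{3.8}$$
Indeed, (3.5) with $b=a$ and $\eta\downarrow0$ bounds the left side by $h(\delta/2)\le Crm$. Rounding the values down to multiples of $1/(2m)$ also bounds it by $\log\binom{n+2m}n\le2\log\binom{n+m}n$.

Next apply (3.5) with $S=G$ and $3r\eta=(\delta/2)^r$. Since $\bar G_a\in\mathcal F\circ a$, every $\theta\in\Theta$ lies within $\delta/2$ of one of at most $e^{Cdr\log m}$ classes $\mathcal F\circ a$. Thus
$$\mathcal H(\delta,\Theta,P)\le CT_1+Cdr\log m.$$

It remains to obtain the bound with $\log(mn/d)$ in place of $r\log m$. Suppose first that $d\le m$. We count orderings, as in Cover (1967) and Tanaka (2018). On the support, $\mathcal F\circ b$ depends only on the signs of the numbers $b\cdot(x^i-x^j)$. By (2.1) there are at most $n^{2d}$ such classes, and $\log n\le\log(mn/d)$. Now use (3.8).

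Suppose next that $d>m$. The rounded values $\lfloor m\theta(x^i)\rfloor/m$ are determined by the $m$ sets $\{i:\theta(x^i)\ge j/m\}$. Each has the form $\{i:b\cdot x^i>t_j\}$ for some real $t_j$. So the rounded values are determined by the signs of $mn$ linear forms in at most $2d\le mn$ variables. By (2.1), the entropy is at most $2d\log(emn/d)$.

*Lower bound by $T_1$.* Let $e_1,\dots,e_k$ be the coordinate vectors and $J=\lfloor1/(32\delta)\rfloor$, so that $J\asymp m$. Use uniform distributions on finite subsets of the first axis, and $b=e_1$.

If $n\le J$, take $n$ one-point blocks $je_1$ and $q=\lfloor1/(16n\delta)\rfloor\ge2$. Set $\theta_\omega(je_1)=(j-1+\omega_j/q)/n$. Lemma 2.3, with $\gamma=1/(nq)$ and $\pi=1$, gives entropy at least
$$(n/4)\log q\ge cn\log\{e(n+m)/n\}\ge cT_1.$$

If $n>J$, use the construction behind (2.2), with one point for each cell and $p=\min\{\lfloor n/J\rfloor,\lfloor2^r\rfloor\}$. Here $p+1\ge\max\{2,\min(n/J,2^r)\}$, while $\log\binom{n+m}n\le m\log(2en/J)$. Thus (2.2) is at least $cT_1$.

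*Lower bound by $T_2$.* Now let $J=\min\{k-1,n\}$, so that $d/2\le J\le d$. Put
$$b_\omega=(1,\omega_1/q,\dots,\omega_J/q,0,\dots,0).$$
First take the one-point blocks $e_2,\dots,e_{J+1}$, a link with $F(t)=t$ on $[0,1]$, and $q=\lfloor1/(16\delta)\rfloor$. Lemma 2.3 gives entropy at least $cd\log m$.

Second, let block $j$ consist of the $q$ equally weighted points
$$x^{j,i}=4q\,e_{j+1}-(4i-2)e_1,\qquad i=1,\dots,q.\tag{3.9}$$
Then $b_\omega\cdot x^{j,i}=4(\omega_j-i)+2$. This is at least $2$ if $i\le\omega_j$ and at most $-2$ otherwise. Take $F=\mathbb I_{(0,\infty)}$ and $q=\min\{\lfloor n/J\rfloor,\lfloor(16\delta)^{-r}\rfloor\}$. Lemma 2.3, with $\gamma=1$ and $\pi=1/q$, gives entropy at least
$$(J/4)\log q\ge cd\min\{\log(n/d),r\log m\}-Cd.$$
Since $T_2\le d\log m+d\min\{\log(n/d),r\log m\}$, the two constructions together give $\mathcal H_{n,r}(\delta,\Theta)\ge cT_2$. ■

The next theorem shows that the remainders in Theorem 3.1 have the right order, even when they are far smaller than the leading term.

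**Theorem 3.3** There is an absolute constant $\delta_0>0$ such that (1.1) holds for all $k\ge2$, $1\le r<\infty$ and $0<\delta\le\delta_0$.

(Proof) The upper bounds are (3.1) and (3.2). Steps 1 and 2 show that
$$\sup_P\mathcal H_*(\delta,\Theta,P)\ge h_*(\delta)+ckr\log(1/\delta).\tag{3.10}$$
Each constructs many mutually separated subclasses, every one nearly as large as $\mathcal F$. Step 3 adds the term $k\log k$.

*Step 1: $r\le64$.* For $0<\alpha<1/4$, let
$$\mathcal F_\alpha=\{G\in\mathcal F:G(1-\alpha)-G(\alpha)\ge\alpha\}.$$
On $[\alpha,1-\alpha]$, a function outside $\mathcal F_\alpha$ takes values in one of at most $2/\alpha$ fixed intervals of length $2\alpha$. Bracket it separately on $[0,\alpha)$, $[\alpha,1-\alpha]$ and $(1-\alpha,1]$, using rescaled $\delta_1$-brackets for $\mathcal F$. The $r$-th power of the total width is less than $2\alpha\delta_1^r+(2\alpha\delta_1)^r\le4\alpha\delta_1^r$. Taking $\delta_1=(4\alpha)^{-1/r}\delta$ in Lemma 2.4(a) gives
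$$\mathcal H_{[]}(\delta,\mathcal F\setminus\mathcal F_\alpha,\lambda)\le Cr(4\alpha)^{1/64}/\delta+\log(2/\alpha).$$
Fix a small absolute $\alpha$, and then a small $\delta_0$. Since $h(\delta)\ge cr/\delta$, the right side is at most $h(\delta)-\log2$. Consequently,
$$\mathcal H_*(\delta,\mathcal F_\alpha,\lambda)\ge h_*(\delta)-\log2.\tag{3.11}$$

Let $P=N(0,I_k)$ and let $\Phi$ be the standard normal distribution function. For a unit vector $b$, put
$$\Theta^b=\{(G\circ\Phi)\circ b:G\in\mathcal F_\alpha\}.$$
Take unit vectors $a\neq b$ with $t=a\cdot b\ge1/2$, and set $s=\sqrt{1-t^2}\ge|a-b|/\sqrt2$. Let $Y_i=tZ+sZ_i$ for $i=1,2$, where $Z,Z_1,Z_2$ are independent standard normal variables. For $g=G\circ\Phi$ with $G\in\mathcal F_\alpha$, and any $F\in\mathcal F$,
$$\|g\circ b-F\circ a\|_{P,r}\ge\tfrac12E|g(Y_1)-g(Y_2)|\ge\tfrac12\int\Pr\{Y_1<z<Y_2\}\,dg(z).$$

The Stieltjes measure $dg$ gives mass at least $\alpha$ to the interval $|z|\le\Phi^{-1}(1-\alpha)$. For such $z$, the event
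$$\{|tZ-z|<s,\ Z_1<-1,\ Z_2>1\}$$
has probability at least $cs$ and implies $Y_1<z<Y_2$. Hence $\Theta^a$ and $\Theta^b$ are at distance at least $c|a-b|$.

Any two vectors of the form $(\sqrt{1-|\beta|^2},\beta)$ with $|\beta|\le1/2$ have inner product at least $1/2$. By comparing volumes, we can choose $(c/\delta)^{k-1}$ of them whose classes $\Theta^b$ are at mutual distance at least $2\delta$. By (3.6) and (3.11),
$$\mathcal H_*(\delta,\Theta,P)\ge h_*(\delta)-\log2+(k-1)\log(c/\delta).$$
This proves (3.10) for $r\le64$ and small $\delta_0$.

*Step 2: $r>64$.* Put
$$m=\lceil4/\delta\rceil,\qquad\varepsilon=\frac1{2m},\qquad J=k-1,\qquad q=\lfloor\varepsilon(16\delta)^{-r}\rfloor.$$
For small $\delta_0$ we have $q\ge\delta^{-r/2}$ and $m\le\delta^{-2}$. Let $P=(1-\varepsilon)P_0+\varepsilon P_1$, where $P_0$ is uniform on the segment from $0$ to $e_1$, and $P_1$ is uniform on the points (3.9).

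Let $\Theta^\omega$ consist of the functions $G\circ b_\omega$, where $G\in\mathcal F$ equals $0$ on $(-\infty,0)$ and $1$ on $(1,\infty)$. Every member of $\Theta^\omega$ takes the value $\mathbb I\{i\le\omega_j\}$ at $x^{j,i}$. Apply Lemma 2.3 to $P_1$ at radius $\varepsilon^{-1/r}\delta$. It gives at least $q^{J/4}$ classes $\Theta^\omega$ at mutual $L_r(P)$ distance at least $2\delta$.

On the segment, each $\Theta^\omega$ is a copy of $\mathcal F$ on $[0,1]$. Its entropy is therefore at least $h_*((1-\varepsilon)^{-1/r}\delta)$, which is at least $h_*(\delta)-2\log m$ by Lemma 2.4(b). Thus
$$\mathcal H_*(\delta,\Theta,P)-h_*(\delta)\ge\Big\{\frac{(k-1)r}8-4\Big\}\log\frac1\delta\ge\frac{(k-1)r}{16}\log\frac1\delta.$$

*Step 3: the term $k\log k$.* If $\log k\le2r\log(1/\delta)$, then (3.10) suffices. Otherwise $k>\delta_0^{-2}$, $r\le\log k$ and $1/\delta\le\sqrt k$, so that $h_{[]}(\delta)\le C\sqrt k\log k$.

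Let $P$ be the law of $(0,Z)$ with $Z\sim N(0,I_{k-1})$. Consider the functions $\mathbb I\{(1,\beta)\cdot x>0\}$, where $\beta$ lies in the unit ball $B$ of $\mathbb R^{k-1}$. Let $A\subseteq B$ be the set of $\beta$ captured by one $\delta$-bracket, assumed nonempty, and put
$$w=E\sup_{\beta\in A}\beta\cdot Z.$$
The supremum is a 1-Lipschitz function of $Z$. If $w\ge2$, Gaussian concentration and symmetry give
$$\Pr\Big\{\inf_{\beta\in A}\beta\cdot Z<0<\sup_{\beta\in A}\beta\cdot Z\Big\}\ge1-2e^{-2}>\tfrac12.$$
The bracket has width at least one on this event, which contradicts $\delta\le1/2$. Hence $w<2$.

Urysohn's inequality [*e.g.* Pisier (1989)] states that the closed convex hull of $A$ has volume at most $(w/E|Z|)^{k-1}\operatorname{vol}(B)$. The sets $A$ cover $B$, and $E|Z|\ge\sqrt{(k-1)/2}$. Therefore
$$\mathcal H_{[]}(\delta,\Theta,P)\ge\frac{k-1}2\log\frac{k-1}8.$$
For small $\delta_0$ this exceeds $h_{[]}(\delta)+(k\log k)/4$. Together with (3.10), this proves the theorem. ■

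**Remark 3.4** The upper bounds pass to every subclass of $\Theta$. Each lower bound uses only positive multiples of vectors in $\{1\}\times[-1,1]^{k-1}$. All three theorems therefore hold for Tanaka's normalized class $\Theta_1$ whenever its coefficient set contains this cube.

## 4 Applications

### 4.1 Notations

In this section $r=2$ and $k\le n$. The observations $z^i=(y^i,x^i)$, $i=1,\dots,n$, are independent with law $P$, and $\mathbb P_n$ is their empirical measure. Write $Pf=\int f\,dP$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

Let $\theta_0\in\Theta$. Suppose that measurable criterion functions $\mu_\theta$ satisfy, for all $\theta,\theta'\in\Theta$ and some $L,\kappa>0$,
$$|\mu_\theta(z)-\mu_{\theta'}(z)|\le L|\theta(x)-\theta'(x)|,\qquad P(\mu_\theta-\mu_{\theta_0})\ge\kappa\|\theta-\theta_0\|_{P,2}^2.\tag{4.1}$$
Let $\hat\theta_n\in\Theta$ satisfy $\mathbb P_n\mu_{\hat\theta_n}\le\mathbb P_n\mu_{\theta_0}$, as any minimizer does. Probabilities and expectations involving $\hat\theta_n$ are outer ones.

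For a pointwise measurable class $\mathcal M$ bounded by one, define
$$I(\delta)=\sup_Q\int_0^\delta\sqrt{1+\mathcal H(t,\mathcal M,Q)}\,dt,$$
where $Q$ ranges over finitely supported laws. Then $E\sup_{\mathcal M}|\mathbb G_nf|\le CI(1)$. If $Pf^2<\delta^2<1$ on $\mathcal M$, then also
$$E\sup_{\mathcal M}|\mathbb G_nf|\le CI(\delta)\Big\{1+\frac{I(\delta)}{\delta^2\sqrt n}\Big\}\tag{4.2}$$
[van der Vaart and Wellner (2011), (1.1) and Theorem 2.1].

We take
$$\mathcal M=\{(\mu_\theta-\mu_{\theta_0})/L:\ \theta\in\Theta,\ \|\theta-\theta_0\|_{P,2}<\delta\}.$$
By (3.1) and (4.1), for every such class and $0<t\le1$,
$$I(t)\le C\big\{\sqrt t+t\sqrt{k\log(e/t)}\big\}.\tag{4.3}$$

These classes are pointwise measurable. Given $F\circ b$, enumerate the rationals and the discontinuities of $F$ as $t_1,t_2,\dots$. Choose a step function $F_j\in\mathcal F$ with rational data that is within $1/j$ of $F(t_i)$ on $(t_i-s_j,t_i+s_j)$ for all $i\le j$, where $0<s_j<1$. Choose a rational $b_j$ with $|b_j-b|<s_j/j$. Then $F_j\circ b_j\to F\circ b$ pointwise, and hence also in $L_2(P)$.

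### 4.2 Consistency

Since $I(1)\le C\sqrt k$, condition (4.1) gives
$$E\|\hat\theta_n-\theta_0\|_{P,2}^2\le C(L/\kappa)\sqrt{k/n}.$$
The estimator is thus consistent if $k/n\to0$ and $L/\kappa$ stays bounded, whatever the law of the covariates.

**Example 4.1** Suppose that $E(y|x)=\theta_0(x)$ and $|y|\le Y$. The least squares criterion $\mu_\theta=(y-\theta(x))^2$ satisfies (4.1) with $L=2Y+2$ and $\kappa=1$.

**Example 4.2** Suppose that, given $x$, the error $y-\theta_0(x)$ has median zero and a density at least $p_0>0$ on $[-\tau,\tau]$, where $0<\tau\le1$. Let $\mu_\theta=|y-\theta(x)|-|y-\theta_0(x)|$ be the least absolute deviation criterion. At a point where $|\theta-\theta_0|=t\le1$, its conditional mean is at least
$$2p_0\int_0^t\min\{s,\tau\}\,ds\ge p_0\tau t^2.$$
So (4.1) holds with $L=1$ and $\kappa=p_0\tau$.

### 4.3 Rates of Convergence

**Corollary 4.3** Assume (4.1) and $k\le n$, and put
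$$\delta_n=n^{-1/3}+\sqrt{(k/n)\log(en/k)}.$$
For every $t\ge1$,
$$\Pr\{\|\hat\theta_n-\theta_0\|_{P,2}\ge t\delta_n\}\le\frac{CL}{\kappa t}.$$

(Proof) For $\delta_n\le\delta<1$, inequality (4.3) gives $I(\delta)\le C\sqrt n\,\delta\delta_n$. By (4.2),
$$E\sup_{\|\theta-\theta_0\|_{P,2}<\delta}|(\mathbb P_n-P)(\mu_\theta-\mu_{\theta_0})|\le CL\delta\delta_n.$$
The same holds for $\delta\ge1$, because $I(1)\le C\sqrt n\,\delta_n$.

If $2^jt\delta_n\le\|\hat\theta_n-\theta_0\|_{P,2}<2^{j+1}t\delta_n$, then the supremum with $\delta=2^{j+1}t\delta_n$ is at least $\kappa4^jt^2\delta_n^2$. Apply Markov's inequality and sum over $j\ge0$. ■

In Examples 4.1 and 4.2, with $Y$, $p_0$ and $\tau$ fixed, the rate is therefore $n^{-1/3}$ whenever $k=O(n^{1/3}/\log n)$. The covariates may be discrete, unbounded or without moments.

## 5 Conclusions

For links with values in $[0,1]$ and atomless covariate laws, the linear index class has the entropy of the univariate monotone class up to an additive logarithmic term, and the upper bound needs no condition on the law. For $k\ge2$ and small $\delta$, the worst-case order of that term and the order of the $n$-uniform entropy are known in every parameter. We have not evaluated the leading constants of $h$ and $h_{[]}$ or the best constants in (1.1), and unbounded links are not treated.

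## References

Balabdaoui, F., C. Durot, and H. Jankowski (2019): "Least Squares Estimation in the Monotone Single Index Model," *Bernoulli*, 25, 3276–3310.

Balabdaoui, F., A. Henzi, and L. Looser (2024): "Estimation and Convergence Rates in the Distributional Single Index Model," arXiv:2310.13973.

Baraud, Y. (2016): "Bounding the Expectation of the Supremum of an Empirical Process over a (Weak) VC-Major Class," *Electronic Journal of Statistics*, 10, 1709–1728.

Birman, M. Š. and M. Z. Solomjak (1967): "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, 2, 295–317.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989): "Learnability and the Vapnik-Chervonenkis Dimension," *Journal of the ACM*, 36, 929–965.

Braverman, M., G. Kol, S. Moran, and R. R. Saxena (2019): "Convex Set Disjointness, Distributed Learning of Halfspaces, and LP Feasibility," arXiv:1909.03547.

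Clarkson, K. L. (1988): "A Randomized Algorithm for Closest-Point Queries," *SIAM Journal on Computing*, 17, 830–847.

Cosslett, S. R. (1983): "Distribution-Free Maximum Likelihood Estimator of the Binary Choice Model," *Econometrica*, 51, 765–782.

Cover, T. M. (1967): "The Number of Linearly Inducible Orderings of Points in $d$-Space," *SIAM Journal on Applied Mathematics*, 15, 434–439.

Dutta, K., A. Ghosh, and S. Moran (2022): "Uniform Brackets, Containers, and Combinatorial Macbeath Regions," *ITCS 2022*, LIPIcs 215, 59:1–59:10.

Giné, E. and V. Koltchinskii (2006): "Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes," *Annals of Probability*, 34, 1143–1216.

Han, A. K. (1987): "Non-Parametric Analysis of a Generalized Regression Model: The Maximum Rank Correlation Estimator," *Journal of Econometrics*, 35, 303–316.

Haussler, D. (1995): "Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik-Chervonenkis Dimension," *Journal of Combinatorial Theory, Series A*, 69, 217–232.

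Pisier, G. (1989): *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press.

Rüschendorf, L. (2009): "On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process," *Journal of Statistical Planning and Inference*, 139, 3921–3927.

Sherman, R. P. (1993): "The Limiting Distribution of the Maximum Rank Correlation Estimator," *Econometrica*, 61, 123–137.

Tanaka, H. (2018): "Entropy Numbers of Semiparametric Linear Index Models," WINPEC Working Paper E1801, Waseda University.

van de Geer, S. (1993): "Hellinger-Consistency of Certain Nonparametric Maximum Likelihood Estimators," *Annals of Statistics*, 21, 14–44.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer-Verlag, New York.

van der Vaart, A. W. and J. A. Wellner (2011): "A Local Maximal Inequality under Uniform Entropy," *Electronic Journal of Statistics*, 5, 192–203.
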